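# Two Thirds Is All a Kronecker Model Can See: How the Symmetry of Third Derivatives Limits K-FAC and Muon's Curvature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix optimizers are often justified by modeling the Hessian of a layer as a Kronecker product whose factors move with the weights. Nguyen et al. (2026) derive Muon's speedup from one such model, $H\approx X^\top X\otimes GG^\top$. But how closely can the Hessian of *any* loss follow a moving Kronecker product? We give sharp answers. Draw the weights from a Gaussian of any center and scale. If the input factor is fixed and has stable rank $r$, the model explains at most a fraction $\frac13+\frac{2}{3r}$ of the variance of the Hessian. If both factors move arbitrarily and have stable rank at least $r$, it explains at most $\frac23+O(\frac{\log r}{r})$. For the loss of a fully connected layer, $\frac23$ improves to $\frac59$. All three constants are optimal. The bounds do not depend on the dimension and need no convexity or data model. They imply that stale factors approximate the Hessian as well as fresh ones, up to a constant factor. We also show that an exact Kronecker Hessian with factors of rank at least two forces the loss to be quadratic, and that no strongly convex loss fits Muon's model, uniformly, better than least squares does.

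## 1 Introduction

The Hessian of a neural network layer is too large to store, so optimizers work with structured substitutes. The most common is a Kronecker product of an input factor and an output factor. K-FAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018) maintain such factors and update them during training, in order to follow the curvature as it changes.

The same structure has been used to explain Muon (Jordan et al., 2024). Nguyen et al. (2026) write Muon as gradient descent with preconditioner $I\otimes(GG^\top)^{-1/2}$, where $G$ is the gradient. They model the Hessian as $X^\top X\otimes GG^\top$, where $X$ is the input to the layer. Under this model, Muon improves the condition number by the factor $\sigma_{\max}(G)/\sigma_{\min}(G)$.

Their model is unusual in that it ties the second derivative of the loss to the first. Used over a range of weights, it is a system of differential equations, and one can ask whether any loss comes close to solving it. There is an obstruction: the derivative of a Hessian is a fully symmetric tensor, and the derivative of a Kronecker product usually is not. The obstruction does not depend on the formula $GG^\top$, which leads to a broader question. *How much of the change in curvature can any Kronecker model follow?*

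We answer this question in three parts.

1. **Explained variation.** With a fixed input factor, as in the model above, the answer is one third, up to a term that we compute exactly (Theorem 1). With two arbitrary moving factors of large stable rank, it is two thirds for general losses and five ninths for fully connected layers (Theorem 2). This is our main result. It also bounds what can be gained by refreshing the factors (Corollary 1).

2. **Exactness.** If the Hessian is a Kronecker product on a connected open set, with factors of rank at least two, then the loss is quadratic. If $X$ has rank at least two, only constant losses satisfy $H=X^\top X\otimes GG^\top$ (Theorem 3).

3. **Convergence factor.** Take any strongly convex loss and the weights at which its gradient has given singular values. On this set, Muon's model is off by a factor of at least $(\sigma_{\max}/\sigma_{\min})^2$, the square of the gain it predicts. On the same set, Muon's preconditioner can at best take the square root of the condition number (Theorem 4).

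## 2 Related Work

**Kronecker models of curvature.** K-FAC is known to be exact for deep linear networks with squared loss, where the loss is quadratic in each layer (Bernacchia et al., 2018). Theorem 3 is a converse. Wu et al. (2020) study approximate Kronecker structure in layerwise Hessians. Morwani et al. (2024) relate Shampoo to the best Kronecker approximation in Frobenius norm, a problem going back to Van Loan and Pitsianis (1993). Kunstner et al. (2019) and Benzing (2022) give evidence that gradient covariances and Kronecker factors can differ from true curvature. These works concern particular networks or particular recipes for the factors. We know of no earlier bound that holds for all losses and all recipes.

**Muon as a preconditioner.** Ma et al. (2026) prove rates free of the condition number on specific problems. Paquette et al. (2026) find square-root preconditioning in a stochastic model at large batch size. Gonon et al. (2026) and Shulgin et al. (2026) show that, on quadratics, the benefit depends on more than the condition number. Each fixes a family of losses and studies the optimizer. We fix the curvature model and optimize over the loss.

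**Rigidity and proof techniques.** Theorem 1 is an analogue of Korn's inequality. Theorem 2 is an analogue of its nonlinear version, the rigidity estimate of Friesecke, James and Müller (2002) for gradient fields near rotations. Their constant depends on the dimension, and our proof is different. Lemma 1 follows the principle known in quantum information as monogamy of entanglement (Coffman et al., 2000). Revealing a random variable along a Brownian path is the idea of stochastic localization (Eldan, 2013). The matrix martingale in Lemma 2 resembles the purifying quantum trajectories of Maassen and Kümmerer (2006). Theorem 4 studies a gradient-dependent preconditioner through the convex conjugate, as Maddison et al. (2021) do.

## 3 Preliminaries

### 3.1 Kronecker Models

Let $\mathcal L$ be a $C^2$ function of $W\in\mathbb R^{m\times n}$, with gradient $G(W)$ and Hessian $H(W)$. We identify $\mathbb R^{m\times n}$ with $\mathbb R^N=\mathbb R^n\otimes\mathbb R^m$, so that each coordinate has an input index in $[n]$ and an output index in $[m]$. For symmetric matrices $A\in\mathrm{Sym}_n$ and $B\in\mathrm{Sym}_m$, the product $A\otimes B$ acts by $D\mapsto BDA$.

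The norm $\|\cdot\|$ is the Frobenius norm, for tensors of every order. The *stable rank* of $A\ne0$ is $\mathrm{sr}(A)=\|A\|^2/\|A\|_{\rm op}^2$. It exceeds $1$ exactly when $A$ has rank at least two.

A *Kronecker model* is a measurable map
$$K(W)=A(W)\otimes B(W)$$
with symmetric factors. The factors need not be positive or continuous, and they may be chosen with full knowledge of $\mathcal L$.

A *layer loss* has the form $\mathcal L(W)=\sum_i\ell_i(Wx_i)$ with arbitrary $C^2$ functions $\ell_i$. This covers a fully connected layer that is applied once per example, in any smooth network that processes examples separately. Its Hessian $\sum_ix_ix_i^\top\otimes\nabla^2\ell_i$ lies in the linear space $\mathrm{Sym}_n\otimes\mathrm{Sym}_m$.

### 3.2 Muon's Curvature Model

For $G$ of full row rank, Muon without momentum takes the step $-\eta(GG^\top)^{-1/2}G$. Its preconditioner is therefore $P=I_n\otimes(GG^\top)^{-1/2}$. Nguyen et al. (2026) compare the convergence factors $1-\alpha/\beta$ of gradient descent and $1-\tilde\alpha/\tilde\beta$ of Muon, where
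$$\alpha I\preceq H\preceq\beta I,\qquad \tilde\alpha P^{-1}\preceq H\preceq\tilde\beta P^{-1}.\tag{1}$$
They evaluate both under the model
$$H\approx X^\top X\otimes GG^\top.\tag{2}$$
The input $X$ does not depend on the layer's own weights. So (2), $P^{-1}$ and the usual K-FAC block are all Kronecker models with a fixed input factor.

### 3.3 Explained Variation

Let $W=\bar W+\omega Z$, where $Z$ has independent standard Gaussian entries. The center $\bar W$ and scale $\omega>0$ are arbitrary, so this covers both random initialization and neighborhoods of trained weights. We assume that $\mathbb E\|H\|^2$ and $\mathbb E\|K\|^2$ are finite, and set
$$\mathrm{Cov}(H,K)=\mathbb E\langle H-\mathbb EH,\,K-\mathbb EK\rangle,\qquad \mathrm{Var}\,H=\mathrm{Cov}(H,H),$$
$$R^2(H,K)=\frac{\mathrm{Cov}(H,K)^2}{\mathrm{Var}\,H\cdot\mathrm{Var}\,K}.$$
We put $R^2=0$ if either variance vanishes. The quantity $R^2$ is the share of the variance of $H$ removed by the best predictor $M+cK(W)$, with $M$ a constant matrix and $c$ a scalar.

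## 4 Theoretical Analysis

### 4.1 Analysis on Explained Variation

For a tensor $T\in(\mathbb R^N)^{\otimes3}$, let $T[z]$ be the matrix obtained by contracting its third slot with $z$. Given orthonormal bases $(A_a)$ of $\mathrm{Sym}_n$ and $(B_b)$ of $\mathrm{Sym}_m$, define vectors $T_{ab}\in\mathbb R^N$ by
$$\langle T_{ab},z\rangle=\langle T[z],A_a\otimes B_b\rangle.$$

A matrix of large stable rank couples two indices tightly, and one index cannot be tightly coupled to two others. A symmetric tensor must treat its three pairs of slots equally, so each pair gets at most a third. The first lemma makes this precise.

**Lemma 1.** *Let $T$ be a symmetric tensor and let $\delta>0$. Let $\lambda_a\ge0$ satisfy $\sum_a\lambda_aA_a^2\preceq\delta I$, and put $p_a=\lambda_a/(\lambda_a+2\delta)$.*

*(i) We have $\sum_{a,b}p_a\|T_{ab}\|^2\le\frac13\|T\|^2$.*

*(ii) Let also $\mu_b\ge0$ satisfy $\sum_b\mu_bB_b^2\preceq\delta I$. Put $q_b=\mu_b/(\mu_b+2\delta)$ and $w_{ab}=1-(1-p_a)(1-q_b)$. Then*
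$$\sum_{a,b}w_{ab}\|T_{ab}\|^2\le\tfrac23\|T\|^2.$$
*If $T[z]\in\mathrm{Sym}_n\otimes\mathrm{Sym}_m$ for all $z$, then $\frac23$ may be replaced by $\frac59$.*

Appendix A.2 gives the proof.

#### 4.1.1 Theoretical Analysis for a Fixed Input Factor

**Theorem 1.** *Fix $A\ne0$ and let $r=\mathrm{sr}(A)$. For every loss and every model $K(W)=A\otimes B(W)$,*
$$R^2(H,K)\le\frac13+\frac{2}{3r}.$$
*For every $A$, equality holds for some layer loss and some $B$.*

The proof is in Appendix A.3. For Muon's metric $P^{-1}$ we have $r=n$, the input width. For the model (2) we have $r=\mathrm{sr}(X^\top X)$.

If $X^\top X$ has a dominant eigenvalue, the theorem is more informative in whitened coordinates. Choose $M$ with $M^\top X^\top XM=I_k$, where $k=\operatorname{rank}X$, and apply the theorem to $Z\mapsto\mathcal L(\bar W+ZM^\top)$. The input factor becomes $I_k$, so $r=\operatorname{rank}X$.

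#### 4.1.2 Theoretical Analysis for Two Moving Factors

When both factors move, the models no longer form a linear space. At a single point, Lemma 1(i) still shows that the tangent space $\{A\otimes B'+A'\otimes B\}$ captures at most $\frac23(1+\frac2r)$ of the squared norm of a third derivative. This does not bound $R^2$. The factors can range widely or jump, and a local average of $K$ need not resemble any one Kronecker product.

We therefore reveal the weights gradually. Normalize to $\bar W=0$ and $\omega=1$. Let $(W_t)_{0\le t\le1}$ be a standard Brownian motion with $W_1=W$ and filtration $(\mathcal F_t)$. Write
$$K(W)=\mathbb EK+\int_0^1J_t[dW_t].$$
The next lemma says that the prediction of $K$ moves mostly in directions where one of the two factors is already partly known. Such directions inherit large stable rank from the factors.

**Lemma 2.** *Suppose both factors of $K$ have stable rank at least $r$ everywhere. There are progressively measurable orthonormal bases $(A_a)$, $(B_b)$ and weights $\lambda_a,\mu_b\ge0$, all depending on $t$, such that*
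$$\sum_a\lambda_aA_a^2\preceq\frac5rI,\qquad\sum_b\mu_bB_b^2\preceq\frac5rI,$$
*and, for every $\tau>0$,*
$$\mathbb E\int_0^1\sum_{a,b:\ \max(\lambda_a,\mu_b)\le\tau}\|(J_t)_{ab}\|^2\,dt\le117\,\tau\,\mathrm{Var}\,K.$$

Lemma 2 is proved in Appendix A.4. Together the two lemmas give the main theorem.

**Theorem 2.** *Let $\gamma=\frac23$ for general losses and $\gamma=\frac59$ for layer losses. Let $r\ge2$, and consider Kronecker models whose two factors have stable rank at least $r$ everywhere.*

*(i) There is a universal constant $C$ such that, for every loss and every such model,*
$$R^2(H,K)\le\gamma+\frac{C\log r}{r}.$$

*(ii) If $m=n>r$, the supremum of $R^2(H,K)$ over losses and such models is at least $1-(1-\gamma)(1-1/n)^2$.*

The proof is in Appendix A.5. Taking $n=\lfloor r\rfloor+1$ in (ii) shows that both values of $\gamma$ are optimal. It also shows that the error term is optimal up to the logarithm.

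**Corollary 1.** *Suppose $R^2(H,K)\le\Gamma<1$, and let $W'$ be an independent copy of $W$. Then*
$$\mathbb E\|H(W)-\mathbb EK\|^2\le\frac{\mathbb E\|H(W)-K(W)\|^2}{1-\Gamma},\qquad
\mathbb E\|H(W)-K(W')\|^2\le\frac{\mathbb E\|H(W)-K(W)\|^2}{1-\sqrt\Gamma}.$$

See Appendix A.6. The first bound is the cost of freezing the model at its mean. The second is the cost of computing the factors at unrelated weights. As $r\to\infty$, the constants are as follows.

| Model and loss | Explained share | Cost of freezing | Cost of stale factors |
|---|---|---|---|
| Fixed input factor | $1/3$ | $3/2$ | $(3+\sqrt3)/2\approx2.37$ |
| Two moving factors, layer loss | $5/9$ | $9/4$ | $(9+3\sqrt5)/4\approx3.93$ |
| Two moving factors, any loss | $2/3$ | $3$ | $3+\sqrt6\approx5.45$ |

So a model of large stable rank can be accurate throughout a Gaussian neighborhood only if the Hessian is nearly constant there.

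### 4.2 Analysis on Exactness

When the model is exact, rank two is enough, and no distribution on the weights is needed.

**Theorem 3.** *Let $\mathcal L$ be $C^3$ on a connected open set $\Omega$.*

*(i) Suppose $H(W)$ is a Kronecker product of symmetric factors at every $W\in\Omega$, and at some point both factors have rank at least two. Then $\mathcal L$ is quadratic on $\Omega$.*

*(ii) Suppose $H=X^\top X\otimes GG^\top$ on $\Omega$ and $\operatorname{rank}X\ge2$. Then $\mathcal L$ is constant.*

Appendix A.7 contains the proof.

### 4.3 Analysis on Convergence Factor

The constants in (1) are defined by the semidefinite order, so we also test (2) in that order. Let $2\le m\le n$, and let $\mathcal L$ be $C^2$ and strongly convex on $\mathbb R^{m\times n}$. Fix $\sigma_1\ge\dots\ge\sigma_m>0$. Let $\mathcal S$ be the set of weights at which the gradient has these singular values.

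**Theorem 4.** *Let $A\succ0$, $p>0$ and $0<c_1\le c_2$. If*
$$c_1\,A\otimes(GG^\top)^p\preceq H\preceq c_2\,A\otimes(GG^\top)^p\quad\text{on }\mathcal S,$$
*then $c_2/c_1\ge(\sigma_1/\sigma_m)^{2p}$. The loss $\frac12\operatorname{tr}(WAW^\top)$ attains this bound. Moreover, the best constants for which (1) holds on $\mathcal S$ satisfy*
$$\frac{\tilde\alpha}{\tilde\beta}\le\min\left\{\frac{\sigma_m}{\sigma_1},\ \sqrt{\frac\alpha\beta}\right\}.$$

The proof is in Appendix A.8. The case $p=1$ is the model (2). In this uniform sense, no loss fits (2) better than least squares, whose Hessian does not depend on $G$ at all.

## 5 Worked Examples

The results are mathematical, and we ran no experiments. Two exact examples show where the constants come from and what lies outside the hypotheses.

### 5.1 Matrix Factorization

Let $\mathcal L(W)=\frac14\|WW^\top-M\|^2$ with $M$ symmetric, $m=n$ and $W$ standard Gaussian. The Hessian acts by
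$$D\mapsto(WW^\top-M)D+D\,W^\top W+WD^\top W.$$
The three terms have variances $n^4+n^3$, $n^4+n^3$ and $n^4+n^2$. Their covariances are $O(n^3)$. So each term carries a third of the variance as $n\to\infty$.

A moving output factor follows the first term, and a moving input factor follows the second. The third has norm $\|W\|^2\approx n^2$. Its inner product with a unit-norm product $A\otimes B$ is $\operatorname{tr}(BWAW^\top)$, which is at most $\|W\|_{\rm op}^2\approx4n$. It is therefore nearly orthogonal to every Kronecker product.

### 5.2 What Escapes the Bounds

**A single example.** The loss $\ell(Wx)$ has Hessian $xx^\top\otimes\nabla^2\ell(Wx)$. Here $R^2=1$ is possible for a nonquadratic loss, so the rank hypotheses cannot be dropped.

**Corrected eigenvalues.** The loss $\sum_{i,j}f_{ij}(W_{ij})$ has a diagonal Hessian. A model with a Kronecker eigenbasis and free eigenvalues can follow it exactly. This is the structure used by EKFAC (George et al., 2018) and SOAP (Vyas et al., 2024), so no analogue of Theorem 2 holds for that class.

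## 6 Conclusion

The symmetry of third derivatives limits how well a Kronecker product can follow a Hessian. For factors of large stable rank, the limit is one third of the variance with one moving factor and two thirds with both. It is five ninths for a fully connected layer. No recipe for the factors avoids these limits, including the gradient covariance in Muon's model. A Kronecker model may still capture the mean curvature well, and Corollary 1 shows that freezing it costs only a constant factor. Open problems include removing the logarithm in Theorem 2, treating two moving factors of small stable rank, and extending the theorem to sums of several moving Kronecker products.

## Appendix A: Mathematical Proofs

### A.1 Brownian Representation of the Covariance

Replacing $\mathcal L$ by $Z\mapsto\omega^{-2}\mathcal L(\bar W+\omega Z)$, we may assume that $W=W_1$ is standard Gaussian. Let $\varphi_v$ be the density of $N(0,vI)$, and let $F\in L^2(\varphi_1)$.

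For $0<v\le1$, the function $\varphi_v(x-\cdot)/\varphi_1$ and its derivatives in $(x,v)$ lie in $L^2(\varphi_1)$, locally uniformly. Hence $F*\varphi_v$ is a smooth solution of the heat equation. Since $\mathbb E[F(W_1)\mid\mathcal F_t]=(F*\varphi_{1-t})(W_t)$, Itô's formula and $L^2$ martingale convergence give
$$F(W_1)=\mathbb EF+\int_0^1\nabla(F*\varphi_{1-t})(W_t)\,dW_t.$$

Call the integrand $T_t$ when $F=H$ and $J_t$ when $F=K$. By the Itô isometry,
$$\mathrm{Var}\,H=\mathbb E\!\int_0^1\!\|T_t\|^2dt,\qquad\mathrm{Var}\,K=\mathbb E\!\int_0^1\!\|J_t\|^2dt,\qquad\mathrm{Cov}(H,K)=\mathbb E\!\int_0^1\!\langle T_t,J_t\rangle\,dt.\tag{3}$$

The tensor $T_t$ is symmetric. Indeed, $H$ is a Hessian, so $\int H_{ij}\partial_k\chi=\int H_{ik}\partial_j\chi$ for every test function $\chi$. A cutoff and dominated convergence extend this identity to $\chi=\varphi_{1-t}(x-\cdot)$.

Convolution and differentiation preserve linear constraints on the values of $F$. So $J_t[z]\in\mathrm{Sym}_n\otimes\mathrm{Sym}_m$ for all $z$. For a layer loss, the same holds for $T_t[z]$.

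### A.2 Proof of Lemma 1

**(i)** Let $S=\sum_{a,b}p_a\|T_{ab}\|^2$, and define a tensor $Y$ by
$$Y[z]=\sum_{a,b}p_a\langle T_{ab},z\rangle\,A_a\otimes B_b.$$
Only indices $a$ with $\lambda_a>0$ contribute, and all sums below are restricted to them. Let $\operatorname{sym}Y$ be the average of $Y$ over the six permutations of its slots. Since $T$ is symmetric,
$$S=\langle T,Y\rangle=\langle T,\operatorname{sym}Y\rangle.\tag{4}$$

Let $Y'$ be $Y$ with its last two slots exchanged. Since $Y$ is symmetric in its first two slots,
$$\|\operatorname{sym}Y\|^2=\langle Y,\operatorname{sym}Y\rangle=\tfrac13\|Y\|^2+\tfrac23\langle Y,Y'\rangle.$$

For input indices $(i_1,i_2,i_3)$ and output indices $c=(c_1,c_2,c_3)$, the entry of $Y$ has the form $\sum_a(A_a)_{i_1i_2}(y_a^c)_{i_3}$ with vectors $y_a^c\in\mathbb R^n$. These satisfy
$$e_a:=\sum_c\|y_a^c\|^2=p_a^2\sum_b\|T_{ab}\|^2,\qquad\|Y\|^2=\sum_ae_a.$$
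Put $c'=(c_1,c_3,c_2)$. We use $\langle x,y\rangle\le\frac12(\kappa\|x\|^2+\kappa^{-1}\|y\|^2)$ with $\kappa=\lambda_{a'}/\lambda_a$. The two resulting sums agree after relabeling, so
$$\langle Y,Y'\rangle=\sum_{a,a',c}\langle A_{a'}y_a^c,\,A_ay_{a'}^{c'}\rangle\le\sum_{a,a',c}\frac{\lambda_{a'}}{\lambda_a}\|A_{a'}y_a^c\|^2\le\delta\sum_a\frac{e_a}{\lambda_a}.$$
Therefore
$$\|\operatorname{sym}Y\|^2\le\frac13\sum_a\Big(1+\frac{2\delta}{\lambda_a}\Big)e_a=\frac13\sum_a\frac{e_a}{p_a}=\frac S3.$$
Now (4) gives $S\le\|T\|\sqrt{S/3}$, which is (i).

**(ii)** We have $w_{ab}\le p_a+q_b$. Applying (i) to each side gives the constant $\frac23$.

Now suppose $T[z]\in\mathrm{Sym}_n\otimes\mathrm{Sym}_m$ for all $z$. Then $T$ is invariant under exchanging its first two input indices alone. Conjugating by permutations of the slots gives invariance under all permutations of the input indices, and then also of the output indices. So $T\in S^3\mathbb R^n\otimes S^3\mathbb R^m$, where $S^3$ denotes symmetric tensors of order three.

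Let $\mathsf P$ act on $\mathrm{Sym}_n\otimes\mathbb R^n$ by $\mathsf P(A_a\otimes x)=p_aA_a\otimes x$. Define $\mathsf Q$ in the same way from $(B_b,q_b)$. Suppose their compressions to $S^3\mathbb R^n$ and $S^3\mathbb R^m$ are at most $\kappa_1\le1$ and $\kappa_2\le1$. The compression of a tensor product is the tensor product of the compressions. Hence
$$\sum_{a,b}(1-p_a)(1-q_b)\|T_{ab}\|^2=\big\langle T,\big((I-\mathsf P)\otimes(I-\mathsf Q)\big)T\big\rangle\ge(1-\kappa_1)(1-\kappa_2)\|T\|^2.\tag{5}$$
This step is valid for any numbers $p_a,q_b\in[0,1]$.

For the numbers in the lemma, part (i) with the other dimension equal to one gives $\kappa_1=\kappa_2=\frac13$. Since $\sum_{a,b}\|T_{ab}\|^2=\|T\|^2$, we obtain the constant $1-\frac49=\frac59$. ∎

We record one special case. Take $A_0=A/\|A\|$, $\lambda_0=1$, all other weights zero, and $\delta=1/r$ with $r=\mathrm{sr}(A)$. Then (i) says that every symmetric $T$ satisfies
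$$\sum_b\|T_{0b}\|^2\le\frac{r+2}{3r}\|T\|^2.\tag{6}$$

### A.3 Proof of Theorem 1

Take $A_0=A/\|A\|$. Then $(J_t)_{ab}=0$ for $a\ne0$. By (6),
$$|\langle T_t,J_t\rangle|\le\sqrt{\tfrac{r+2}{3r}}\,\|T_t\|\,\|J_t\|.$$
The bound follows from (3) and Cauchy–Schwarz.

For equality, let $v$ be a unit eigenvector of $A_0$ with $\|A_0v\|^2=1/r$, and let $u\in\mathbb R^m$ be a unit vector. For $k=1,2,3$, let $f_k\in(\mathbb R^n)^{\otimes3}$ have $v$ in slot $k$ and $A_0$ in the other two slots. These are unit tensors with pairwise inner products $1/r$. Put
$$T=(f_1+f_2+f_3)\otimes u^{\otimes3},\qquad J=f_3\otimes u^{\otimes3}.$$
The loss $\frac16T(W,W,W)$ has Hessian $T[W]$. The model $K(W)=J[W]=(u^\top Wv)\,A_0\otimes uu^\top$ has the required form. Then
$$R^2=\frac{\langle T,J\rangle^2}{\|T\|^2\|J\|^2}=\frac{(1+2/r)^2}{3(1+2/r)}=\frac{r+2}{3r}.$$
The symmetric tensor $f_1+f_2+f_3$ is a finite sum of cubes $x_i^{\otimes3}$. So the loss equals $\frac16\sum_i(u^\top Wx_i)^3$, which is a layer loss. ∎

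### A.4 Proof of Lemma 2

Let $V=\mathrm{Var}\,K$. Write $K=s\,\hat A\otimes\hat B$, where $s=\|K\|>0$ and $\|\hat A\|=\|\hat B\|=1$. Both $\hat A$ and $\hat B$ have operator norm at most $r^{-1/2}$.

**Step 1: a reference product.** For an independent copy $W'$ of $W$, we have $\mathbb E\|K(W)-K(W')\|^2=2V$. So there is a fixed point $w_0$ such that $\Delta=\|K(W)-K(w_0)\|$ satisfies $\mathbb E\Delta^2\le2V$.

Let $A_0,B_0$ be the normalized factors at $w_0$. Let $\mathcal A\subset\mathrm{Sym}_n$ and $\mathcal B\subset\mathrm{Sym}_m$ be their orthogonal complements. Define
$$A^\perp=\hat A-\langle\hat A,A_0\rangle A_0,\qquad B^\perp=\hat B-\langle\hat B,B_0\rangle B_0.$$
These have Frobenius norm at most $1$ and operator norm at most $2r^{-1/2}$. The projection of $K(W)-K(w_0)$ onto $\mathcal A\otimes\mathrm{Sym}_m$ is $s\,A^\perp\otimes\hat B$. Hence $s\|A^\perp\|\le\Delta$, and likewise $s\|B^\perp\|\le\Delta$.

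Regard $\psi=(A^\perp,B^\perp)$ as a vector in $\mathcal A\oplus\mathcal B$. Let $\rho=s\,\psi\psi^\top$, a positive semidefinite operator on that space. Then
$$\operatorname{tr}\rho\le2\Delta,\qquad s\operatorname{tr}\rho\le2\Delta^2.\tag{7}$$
The off-diagonal block of $\rho$ records part of $K$. For $A'\in\mathcal A$ and $B'\in\mathcal B$,
$$\langle A',\rho B'\rangle=\langle K,A'\otimes B'\rangle.\tag{8}$$

**Step 2: the bases and weights.** Let $s_t=\mathbb E[s\mid\mathcal F_t]>0$ and $\rho_t=\mathbb E[\rho\mid\mathcal F_t]$. Both are continuous $L^2$ martingales. Let $\rho_t^{\mathcal A}$ and $\rho_t^{\mathcal B}$ be the diagonal blocks of $\rho_t$.

Let $(\lambda_a,A_a)_{a\ge1}$ be a measurably chosen eigendecomposition of $\rho_t^{\mathcal A}/s_t$, and let $(\mu_b,B_b)_{b\ge1}$ be one of $\rho_t^{\mathcal B}/s_t$. Complete the bases with $A_0$ and $B_0$, and set $\lambda_0=\mu_0=1$.

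The matrix square of an element of $\mathcal A$ is a linear function of its outer product with itself. Hence
$$\sum_a\lambda_aA_a^2=A_0^2+\frac{\mathbb E[s\,(A^\perp)^2\mid\mathcal F_t]}{s_t}\preceq\frac5rI.$$
The same bound holds for the other factor.

**Step 3: a potential.** For $\tau\ge1$ the remaining claim follows from (3), so let $\tau<1$. Define
$$\theta_t=\tau\max_{u\le t}s_u,\qquad\Phi(\rho,\theta)=\theta^2\log\det(I+\rho/\theta).$$
For $y\ge0$ we have $\log(1+y)\le y$ and $2\log(1+y)-y/(1+y)\le y$. Applying these to the eigenvalues of $\rho/\theta$ gives
$$0\le\Phi\le\theta\operatorname{tr}\rho,\qquad\partial_\theta\Phi\le\operatorname{tr}\rho.\tag{9}$$

Write $d\rho_t=\sum_k\Xi_{t,k}\,dW_t^k$ with symmetric $\Xi_{t,k}$, and let $Q_t=(I+\rho_t/\theta_t)^{-1}$. The process $\theta_t$ is continuous and nondecreasing. Itô's formula gives
$$d\Phi(\rho_t,\theta_t)=dM_t+\partial_\theta\Phi\,d\theta_t-\frac12\sum_k\operatorname{tr}(Q_t\Xi_{t,k}Q_t\Xi_{t,k})\,dt,\tag{10}$$
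where $M$ is a local martingale.

Let $\Lambda_t$ be the orthogonal projection onto the span of the $A_a$ with $\lambda_a\le\tau$ and the $B_b$ with $\mu_b\le\tau$. This span lies in $\mathcal A\oplus\mathcal B$ because $\tau<1$. Put $D_t=\rho_t^{\mathcal A}\oplus\rho_t^{\mathcal B}$.

Positivity of $\rho_t$ gives $\rho_t\preceq2D_t$. Also, $\Lambda_t$ is a spectral projection of $D_t$, on whose range $D_t\preceq\tau s_tI\preceq\theta_tI$. So
$$Q_t\succeq(I+2D_t/\theta_t)^{-1}\succeq\tfrac13\Lambda_t.$$
By (8), the off-diagonal entries of $\Xi_{t,k}$ are the $k$th coordinates of the vectors $(J_t)_{ab}$ with $a,b\ge1$. Each occurs twice. Therefore
$$\frac12\sum_k\operatorname{tr}(Q_t\Xi_{t,k}Q_t\Xi_{t,k})\ge\frac1{18}\sum_k\|\Lambda_t\Xi_{t,k}\Lambda_t\|^2\ge\frac19\sum_{\max(\lambda_a,\mu_b)\le\tau}\|(J_t)_{ab}\|^2.$$

**Step 4: integration.** Let $\mathcal E$ be the expectation to be bounded. Integrate (10) up to localizing stopping times, use (9), and pass to the limit by monotone convergence. This gives
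$$\frac{\mathcal E}9\le\theta_0\operatorname{tr}\rho_0+\mathbb E\int_0^1\operatorname{tr}\rho_t\,d\theta_t=\mathbb E[\theta_1\operatorname{tr}\rho].$$
The equality holds because $\operatorname{tr}\rho_t=\mathbb E[\operatorname{tr}\rho\mid\mathcal F_t]$ and $\theta$ is adapted, continuous and nondecreasing.

Let $s^*=\max_ts_t$, so that $\theta_1=\tau s^*$. Since $s=\|K\|$, we have $\mathrm{Var}\,s\le V$. Doob's inequality then gives $\|s^*-s\|_{L^2}\le3\sqrt V$. By (7),
$$\mathbb E[s^*\operatorname{tr}\rho]\le\mathbb E[s\operatorname{tr}\rho]+\|s^*-s\|_{L^2}\|\operatorname{tr}\rho\|_{L^2}\le4V+3\sqrt V\cdot2\sqrt{2V}\le13V.$$
Thus $\mathcal E\le117\,\tau V$. ∎

### A.5 Proof of Theorem 2

**(i)** Assume $\mathrm{Var}\,K>0$. Take the bases and weights of Lemma 2. Apply Lemma 1(ii) to each $T_t$ with $\delta=5/r$, and put $\varepsilon=2\delta=10/r$. We drop the subscript $t$.

Since $J[z]\in\mathrm{Sym}_n\otimes\mathrm{Sym}_m$, we have $\langle T,J\rangle=\sum_{a,b}\langle T_{ab},J_{ab}\rangle$. By (3) and Cauchy–Schwarz,
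$$\mathrm{Cov}(H,K)^2\le\Big(\mathbb E\!\int_0^1\sum_{a,b}(w_{ab}+\varepsilon)\|T_{ab}\|^2dt\Big)\Big(\mathbb E\!\int_0^1\sum_{a,b}\frac{\|J_{ab}\|^2}{w_{ab}+\varepsilon}dt\Big).$$
By Lemma 1, the first factor is at most $(\gamma+\varepsilon)\,\mathrm{Var}\,H$.

For the second factor, let $h_{ab}=\max(\lambda_a,\mu_b)$. Then $w_{ab}\ge\max(p_a,q_b)=h_{ab}/(h_{ab}+\varepsilon)$, so
$$\frac1{w_{ab}+\varepsilon}\le\frac{h_{ab}+\varepsilon}{h_{ab}+\varepsilon^2}\le1+\frac\varepsilon{h_{ab}+\varepsilon^2}.$$
Define a probability measure $\nu$ on $[0,\infty)$ by
$$\nu(E)=\frac1{\mathrm{Var}\,K}\,\mathbb E\int_0^1\sum_{h_{ab}\in E}\|J_{ab}\|^2dt.$$
Lemma 2 says that $\nu([0,\tau])\le117\tau$. So $\nu$ stochastically dominates the uniform law on $[0,1/117]$. The function $1/(h+\varepsilon^2)$ is decreasing, and therefore
$$\int\frac{d\nu(h)}{h+\varepsilon^2}\le117\log\Big(1+\frac1{117\varepsilon^2}\Big)\le234\log r.$$
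Combining these bounds,
$$R^2(H,K)\le\Big(\gamma+\frac{10}r\Big)\Big(1+\frac{2340\log r}r\Big),$$
which proves (i).

**(ii)** Let $m=n>r$. Let $\Pi$ be the orthogonal projection of $N\times N$ matrices onto the Kronecker sums $A\otimes I+I\otimes B$. We let it act on the first two slots of a tensor.

Fix a nonzero symmetric tensor $T$. Write $\Pi T[W]=A'(W)\otimes I+I\otimes B'(W)$, with $A',B'$ symmetric and linear in $W$. Consider the loss
$$\mathcal L_\eta(W)=\tfrac12\|W\|^2+\tfrac\eta6T(W,W,W),$$
whose Hessian is $I+\eta T[W]$. Let
$$K_\eta(W)=(I+\eta A'(W))\otimes(I+\eta B'(W))\quad\text{if }\|W\|\le\eta^{-1/2},$$
and let $K_\eta(W)=I\otimes I$ otherwise.

As $\eta\to0$, both factors converge uniformly to $I$, so their stable ranks eventually exceed $r$. Also $(K_\eta-I)/\eta\to\Pi T[W]$ in $L^2$. Hence, provided $\Pi T\ne0$,
$$R^2\to1-\frac{\|(I-\Pi)T\|^2}{\|T\|^2}.$$

It remains to choose $T$. Put $x=1/n$ and fix a unit vector $v$. Let $f_k$ have $v$ in slot $k$ and $I/\sqrt n$ in the other two slots. These are unit tensors with pairwise inner products $x$.

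We have $I-\Pi=(I-\mathsf P)\otimes(I-\mathsf P)$, where $\mathsf P$ projects the first two slots onto multiples of $I$. The map $I-\mathsf P$ sends $f_3$ to $0$. For $k=1,2$ it sends $f_k$ to $g_k=f_k-xf_3$, where
$$\|g_k\|^2=1-x^2,\qquad\langle g_1,g_2\rangle=x-x^2.$$

For general losses, take $T=\sum_{k\ne l}f_k\otimes f_l$. The first factor carries the input indices and the second the output indices. This tensor is symmetric, and $(I-\Pi)T=g_1\otimes g_2+g_2\otimes g_1$. Thus
$$\frac{\|(I-\Pi)T\|^2}{\|T\|^2}=\frac{2(1-x)^2(1+2x+2x^2)}{6(1+2x+3x^2)}\le\frac13(1-x)^2.$$

For layer losses, take $T=f\otimes f$ with $f=f_1+f_2+f_3$. Writing $f=\sum_ix_i^{\otimes3}$ gives $T(W,W,W)=\sum_if(Wx_i,Wx_i,Wx_i)$. Also $\|W\|^2=\sum_j\|We_j\|^2$, so $\mathcal L_\eta$ is a layer loss. Here
$$\frac{\|(I-\Pi)T\|^2}{\|T\|^2}=\frac{\|g_1+g_2\|^4}{\|f\|^4}=\left(\frac{2(1-x)(1+2x)}{3(1+2x)}\right)^2=\frac49(1-x)^2.$$
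Both cases give the claimed bound. ∎

### A.6 Proof of Corollary 1

Put $h^2=\mathrm{Var}\,H$, $k^2=\mathrm{Var}\,K$ and $b=\|\mathbb EH-\mathbb EK\|$. Then
$$\mathbb E\|H-K\|^2\ge b^2+h^2+k^2-2\sqrt\Gamma\,hk.$$
The expression $h^2+k^2-2\sqrt\Gamma\,hk$ is at least $(1-\Gamma)h^2$. It is also at least $(1-\sqrt\Gamma)(h^2+k^2)$. The two left-hand sides in the corollary equal $b^2+h^2$ and $b^2+h^2+k^2$, so both bounds follow. ∎

### A.7 Proof of Theorem 3

**(i)** Take a point $w$ at which both factors have rank at least two. Extend the normalized factors $A_0,B_0$ to orthonormal bases, and let $M_{ab}(W)=\langle H(W),A_a\otimes B_b\rangle$. This array has rank at most one everywhere, so
$$M_{00}M_{ab}=M_{a0}M_{0b}.$$
At $w$, only $M_{00}$ is nonzero. Differentiating there shows that $T=\nabla^3\mathcal L(w)$ has $T_{ab}=0$ for all $a,b\ge1$.

The tensor $T$ is symmetric and $T[z]\in\mathrm{Sym}_n\otimes\mathrm{Sym}_m$, so (5) applies. Use it with $p_a=\mathbf 1_{a=0}$ and $q_b=\mathbf 1_{b=0}$. Its left side is zero. Both stable ranks exceed one, so (6) gives $\kappa_1,\kappa_2<1$. Hence $T=0$.

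Near $w$, the factors are nonzero multiples of the continuous matrices $\sum_aM_{a0}A_a$ and $\sum_bM_{0b}B_b$. So they still have rank at least two. By the same argument, $\nabla^3\mathcal L$ vanishes near $w$, and $H$ is constant there.

This reasoning applies at every point of the set $\{W\in\Omega:H(W)=H(w)\}$. That set is therefore open as well as closed, and it equals $\Omega$.

**(ii)** Take $A_0$ proportional to $X^\top X$. At every point, $T=\nabla^3\mathcal L$ satisfies $\|T\|^2=\sum_b\|T_{0b}\|^2$. Since $\mathrm{sr}(A_0)>1$, inequality (6) forces $T=0$.

So $H$ is constant, and hence so are $GG^\top$ and $\|G\|^2$. The gradient $G$ is an affine map with constant norm on an open set, so it is constant. Then $H=0$, which gives $GG^\top=0$. ∎

### A.8 Proof of Theorem 4

Strong convexity makes $W\mapsto G(W)$ a $C^1$ diffeomorphism of $\mathbb R^{m\times n}$. The convex conjugate $\phi$ of $\mathcal L$ is $C^2$, with $\nabla^2\phi(G(W))=H(W)^{-1}$.

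Let $U\in O(m)$ and $V\in O(n)$ be independent Haar matrices, with columns $u_i$ and $v_j$. Put
$$\bar\phi(Y)=\mathbb E\,\phi(UYV^\top).$$
This function depends only on the singular values of $Y$.

Let $\Sigma$ be the $m\times n$ diagonal matrix with entries $\sigma_i$, and let $E_{ij}$ be the matrix units. The matrices $\Sigma+tE_{1m}$ and $\Sigma+tE_{m1}$ have the same singular values, because their leading $m\times m$ blocks are transposes and their other entries vanish. Differentiating $\bar\phi$ twice at $t=0$ gives
$$\mathbb E\langle u_mv_1^\top,H^{-1}(u_mv_1^\top)\rangle=\mathbb E\langle u_1v_m^\top,H^{-1}(u_1v_m^\top)\rangle.\tag{11}$$
Here $H$ is evaluated at the point of $\mathcal S$ with gradient $U\Sigma V^\top$.

Inverting the hypothesis gives
$$\frac{v_j^\top A^{-1}v_j}{c_2\,\sigma_i^{2p}}\le\langle u_iv_j^\top,H^{-1}(u_iv_j^\top)\rangle\le\frac{v_j^\top A^{-1}v_j}{c_1\,\sigma_i^{2p}}.$$
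The mean of $v_j^\top A^{-1}v_j$ is $\operatorname{tr}(A^{-1})/n$ for every $j$. So (11) implies $(c_2\sigma_m^{2p})^{-1}\le(c_1\sigma_1^{2p})^{-1}$, which is the first claim.

The loss $\frac12\operatorname{tr}(WAW^\top)$ has $H=A\otimes I$. It satisfies the hypothesis with $c_1=\sigma_1^{-2p}$ and $c_2=\sigma_m^{-2p}$, so it attains the bound.

Finally, take $A=I$ and $p=\frac12$ to get $\tilde\alpha/\tilde\beta\le\sigma_m/\sigma_1$. On $\mathcal S$ we have $\sigma_mI\preceq P^{-1}\preceq\sigma_1I$, so $\alpha\ge\tilde\alpha\sigma_m$ and $\beta\le\tilde\beta\sigma_1$. Therefore
$$\frac\alpha\beta\ge\frac{\tilde\alpha}{\tilde\beta}\cdot\frac{\sigma_m}{\sigma_1}\ge\Big(\frac{\tilde\alpha}{\tilde\beta}\Big)^2.\qquad∎$$

## Appendix B: Limitations and Broader Impacts

**Limitations.** Theorems 1 and 2 measure error in Frobenius norm, over Gaussian perturbations of one weight matrix. They allow the unexplained part to have low rank. They concern the true Hessian of a $C^2$ loss, so they do not cover Gauss–Newton matrices that differ from it, or the almost-everywhere Hessian of a ReLU network.

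The constant in our proof of Theorem 2 is large: the explicit bound drops below one only for $r$ in the tens of thousands. Theorem 1 is exact for every $r$.

Theorem 4 concerns constants that hold on all of $\mathcal S$, and a single trajectory may see better ones. None of our results disputes the conditional calculation of Nguyen et al. (2026) or the empirical performance of Muon. They limit the range of weights over which the assumed model can hold.

**Broader Impacts.** The results may inform how often preconditioners are refreshed and which structure they are given. We foresee no specific societal risk.
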